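# Iterative Auction Design for Approximately Graphical Valuations: The Cost of Truthful Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much efficiency a truthful auction must give up when valuations are only approximately graphical. There are $N$ items, and values are integers bounded by $W$. For any target $L$, we give a deterministic iterative auction that posts bidder-specific graphical prices and asks demand and value queries. For all monotone valuations, truthful bidding is an ex-post perfect equilibrium and the welfare loss is at most $L$. If there are two bidders, each within $\varepsilon$ of a graphical valuation, the communication is $2^{O(\varepsilon N/L)}$ times a polynomial. Our main result is that this exponent is optimal. On suitable value graphs of bounded degree, every auction that is truthful in expectation and loses at most $L$ needs $2^{\Omega(\varepsilon N/L)}$ bits, provided $\max\{\varepsilon,N\}\le L\le cW$ and $\varepsilon N/L\ge 1/c$ for an absolute constant $c>0$. Without incentive constraints, polynomial communication achieves loss $O(\varepsilon)$. A weaker lower bound holds on every value graph, and hence for approximately additive valuations.

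## 1 Introduction

An iterative auction can work with few price parameters when preferences have a compact description. Candogan, Ozdaglar and Parrilo (2014) showed this for graphical valuations, where the value of a bundle is a sum of weights of items and of pairs of items. Their auction uses prices of the same form and reaches the efficient allocation in equilibrium. Actual bidders will not fit such a model exactly. The first open question in their paper is how the guarantees change when the model is an approximation, and whether the inefficiency can be bounded.

If incentives are ignored, the answer is simple. Suppose that each valuation is within $\varepsilon$ of a graphical one. Each bidder reports her graphical approximation, and the auctioneer optimizes the reports, losing $O(\varepsilon)$ per bidder. However, a bidder may now gain on the order of $\varepsilon$ by steering the auction toward a bundle that the model undervalues.

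We determine the cost of removing this incentive. For two bidders, $N$ items, values at most $W$ and a budget of $C$ bits of communication, the smallest welfare loss of a truthful auction is

$$\Theta\left(\min\left\{W,\ \frac{\varepsilon N}{\log C}\right\}\right).$$

The upper bound holds for every value graph, and the lower bound for suitable graphs of bounded degree. Both assume $N\le\varepsilon\le cW$, and a budget between a fixed polynomial in $N\log W$ and $2^{cN}$. Thus, with communication polynomial in $N$, truthfulness amplifies the modeling error by a factor of order $N/\log N$. A relative error of order $(\log N)/N$ already costs a constant fraction of $W$.

The upper bound comes from a deterministic auction. The auctioneer commits in advance to a small offset for each allocation. The offsets ensure that, at any graphical prices, few allocations are nearly optimal, so she can ask for the exact values of all of them. The incentive and welfare guarantees do not depend on the graphical model being correct. Only the amount of communication does, and the auctioneer need not know $\varepsilon$.

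The lower bound allows arbitrary messages and randomization, and requires truthfulness only in expectation. It persists even if bidders may gain $c\varepsilon$ by lying. The proof uses a graphical valuation to encode an error-correcting code. At a nearly efficient allocation, both bidders can read the same codeword from their own bundles. Their incentive constraints then force the auction to solve set disjointness. A variant without the code gives a weaker bound for approximately additive valuations.

**Outline:** Section 2 presents the model. Section 3 develops the auction. Section 4 gives the matching lower bound and the weaker bound for arbitrary value graphs. Section 5 concludes. The proofs are in the appendix.

**Related literature:** Abraham et al. (2012) study auctions for graph and hypergraph valuations, and Candogan et al. (2018) study pricing equilibria for graphical valuations. Both take the model to be exact. Roughgarden et al. (2017) consider valuations that are pointwise close to linear or gross substitutes valuations. They prove hardness for value queries and recover welfare guarantees with demand queries. Misspecification is also amplified in linear bandits (Lattimore et al., 2020). In these works the obstacle is the type of query. Here it is the incentive constraint.

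Nisan and Segal (2006) established the basic communication lower bounds for efficient allocation. Assadi et al. (2020) separated truthful from non-truthful protocols for two XOS bidders, with ratios $3/4-1/240$ and $3/4$. Ron et al. (2024) obtained a separation for three bidders who are subadditive or single-minded. These results cover deterministic or universally truthful mechanisms. They rest on a theorem of Dobzinski (2016) that bounds the number of menus, and that theorem fails for truthfulness in expectation (his Proposition C.9). Qiu (2026) proves lower bounds for the more demanding notion of dominant-strategy implementation. Lower bounds for truthfulness in expectation are known for value queries (Dobzinski, 2011; Dughmi and Vondrák, 2011), for running time (Dobzinski and Vondrák, 2012), and for the communication needed to maximize revenue (Rubinstein and Zhao, 2021). Our bound concerns welfare with unrestricted messages, and its exponent is tight. It holds on a domain where one round of non-truthful bids is nearly efficient.

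Several ingredients come from earlier work. Dughmi and Roughgarden (2010) and Vöcking (2012) perturb the welfare objective so that exact optimization, and hence truthfulness, becomes affordable. Our offsets use this idea together with an $\varepsilon$-net argument (Haussler and Welzl, 1987), so that one perturbation serves all profiles. Learning a model of the valuations during an auction appears in Lahaie and Parkes (2004) and Brero et al. (2019). Certifying the full market together with each market that omits one bidder follows Mishra and Parkes (2007) and Candogan et al. (2014). Our code is an integer version of the expander codes of Sipser and Spielman (1996). The clustering of approximate codewords that we use also appears in Anshu et al. (2023).

## 2 Model and Preliminaries

An auctioneer sells a set $\mathcal N$ of $N$ items to $M\ge2$ bidders with quasilinear payoffs.

**Assumption 2.1.** Each valuation $v^m:2^{\mathcal N}\to\{0,1,\dots,W\}$ is monotone and satisfies $v^m(\emptyset)=0$.

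**Definition 2.1 (Approximately graphical valuations).** For a value graph $G=(\mathcal N,E)$, let $\mathcal P$ be the space of graphical functions

$$q(S)=\sum_{i\in S}w_i+\sum_{ij\in E:\ i,j\in S}w_{ij}$$

with real weights. Its dimension is $D=N+|E|$. Write $\|f\|=\max_S|f(S)|$. The *modeling error* of $v$ is $\min_{q\in\mathcal P}\|v-q\|$, and $\mathcal V(\varepsilon)$ is the class of valuations with modeling error at most $\varepsilon$. Following Roughgarden et al. (2017), we call $v$ *$\delta$-close to graphical* if $q\le v\le(1+\delta)q$ for some monotone $q\in\mathcal P$.

An *auction* for a class of valuations is a communication protocol with public random coins. A bidder's messages depend on her valuation, the coins and the earlier messages. The messages and coins determine disjoint bundles and payments. Items may remain unsold. The *communication* of the auction is the largest number of bits that the bidders send. Its *loss* is the largest difference, over profiles in the class, between the optimal welfare and the expected welfare achieved.

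**Definition 2.2 (Truthfulness).** An auction is *$\eta$-truthful* if, at every profile in the class, no bidder can raise her expected payoff by more than $\eta$ by acting according to another valuation in the class. It is *truthful in expectation* if it is $0$-truthful.

Our auction has the stronger property used by Candogan et al. (2014). Truthful bidding is an *ex-post perfect equilibrium*: after every history and for every profile, answering truthfully from then on is optimal for a bidder if the others do so.

The sealed-bid auction mentioned in the introduction is a useful benchmark. Each bidder in $\mathcal V(\varepsilon)$ reports a function $q^m\in\mathcal P$ with $\|v^m-q^m\|\le\varepsilon+1$, whose weights are multiples of $1/D$. The auctioneer runs the VCG mechanism on the reports. This takes $O(MD\log(2DW))$ bits and has loss at most $2M(\varepsilon+1)$. Each bidder receives the option that is best for $q^m$ among those available to her, so the auction is $2(\varepsilon+1)$-truthful.

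## 3 Iterative Auctions for Approximately Graphical Valuations

In this section we construct the offsets, and then give an auction that maximizes welfare plus offset exactly. Let $\mathcal A$ be the set of the $M^N$ allocations $\mu=(\mu^1,\dots,\mu^M)$ that assign every item. By monotonicity, $\mathcal A$ contains an efficient allocation. Put $\ell=\lceil N\log_2M\rceil$.

### 3.1 Offsets with Few Near Ties

At graphical prices, exponentially many allocations may be almost tied. The part of the valuations that the model misses then decides among them. The following lemma removes this difficulty for all prices at once.

**Lemma 3.1.** *There are a function $\kappa:\mathcal A\to\{0,\dots,\ell\}$ and a number $Q=O(MD\ell^2)$ with the following property. For all $p^1,\dots,p^M\in\mathcal P$, all $\lambda>0$ and all integers $j\ge0$, at most $Q2^j$ allocations come within $j\lambda$ of the maximum of*

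$$\sum_m p^m(\mu^m)+\lambda\kappa(\mu).$$

### 3.2 An Iterative Auction Format

Fix a target loss $L\in(0,W]$. Set $\lambda=L/\ell$, $\tau_0=\lambda/M$ and $\mathcal K_0=\{q\in\mathcal P:\|q\|\le3W\}$. For each bidder the auctioneer keeps a convex set $\mathcal K^m$ of candidate prices and a tolerance $\tau_m$. *Market $0$* contains all bidders. For $e\ge1$, *market $e$* has the same allocations but ignores the value of bidder $e$.

**Table 1: An iterative auction for approximately graphical valuations.**

> **S1 (Initialize):** Set $\mathcal K^m=\mathcal K_0$ and $\tau_m=\tau_0$ for every $m$.
>
> **S2 (Post prices):** Offer bidder $m$ the centroid $p^m$ of $\mathcal K^m$. Let $\tau=\sum_{m=1}^M\tau_m$. For $e=0,\dots,M$, let $\mathcal L_e$ list the allocations within $2\tau$ of the maximum of $\sum_{m\ne e}p^m(\mu^m)+\lambda\kappa(\mu)$.
>
> **S3 (Query):** The bidders answer simultaneously. Bidder $m$ names one bundle that she demands at $p^m$. She reports a value $\hat v^m(S)\in\{0,\dots,W\}$ for that bundle and for her bundle in each listed allocation.
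>
> **S4 (Update):** If every report satisfies $|\hat v^m(S)-p^m(S)|\le\tau_m$, go to S5. Otherwise take one violating pair $(m,S)$, and remove from $\mathcal K^m$ all $q$ with $|\hat v^m(S)-q(S)|>\tau_m$. If now $\operatorname{vol}\mathcal K^m<(\tau_0/(6W))^D\operatorname{vol}\mathcal K_0$, double $\tau_m$ and reset $\mathcal K^m=\mathcal K_0$. Return to S2.
>
> **S5 (Terminate):** Using only the last reports, let $\hat\Psi_e(\mu)=\sum_{m\ne e}\hat v^m(\mu^m)+\lambda\kappa(\mu)$. Choose $\mu_*$ maximizing $\hat\Psi_0$ on $\mathcal L_0$. Bidder $m$ receives $\mu_*^m$ and pays $\max_{\mathcal L_m}\hat\Psi_m-\hat\Psi_m(\mu_*)$.

The two kinds of query in Step S3 have different roles. The demanded bundle certifies that no bundle is worth much more than its price. The value reports certify that the listed bundles are not worth much less. Together they show that each list contains the optimum of its market. When the test in Step S4 fails, a constant fraction of the volume of some $\mathcal K^m$ is removed.

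**Theorem 3.1.** *Let the valuations be arbitrary subject to Assumption 2.1, and let $\bar\varepsilon$ be the sum of their modeling errors.*

*(i) Whatever the bidders report, the auction ends within $O(MD\log^2(MNW/L))$ rounds.*

*(ii) Truthful bidding is an ex-post perfect equilibrium. In this equilibrium, payments and payoffs are nonnegative, and the welfare is within $L$ of the optimum.*

*(iii) Under truthful bidding, the number of bits sent is at most*

$$\operatorname{poly}\big(N,M,D,\log W,\log(W/L)\big)\cdot 2^{4\bar\varepsilon\ell/L}.$$

The proofs use only that $\mathcal P$ is a linear space of set functions of dimension $D$. The theorem therefore also covers approximations by the additively decomposable valuations of Candogan et al. (2014).

## 4 A Matching Lower Bound and Generalizations

For two bidders in $\mathcal V(\varepsilon)$, the exponent in Theorem 3.1 is at most $8\varepsilon N/L$. In Section 4.1 we show that it is optimal up to a constant factor. Section 4.2 treats arbitrary value graphs. We state the lower bounds for two bidders. They extend to more bidders by giving the others the zero valuation.

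### 4.1 Value Graphs of Bounded Degree

**Theorem 4.1.** *There are an absolute constant $c>0$ and value graphs $G_N$ on $N$ items, with degrees bounded by an absolute constant, for which the following hold with two bidders.*

*(i) Let $\max\{\varepsilon,N\}\le L\le cW$ and $\varepsilon N/L\ge1/c$. Every $c\varepsilon$-truthful auction for $\mathcal V(\varepsilon)$ with loss at most $L$ has communication at least $2^{c\varepsilon N/L}$.*

*(ii) Let $\delta\le1$, $\delta N\ge1/c$ and $W\ge N/c$. Suppose that an auction for valuations $\delta$-close to graphical is truthful in expectation, and that its expected welfare is always at least $1-c$ times the optimum. Then its communication is at least $2^{c\delta N}$.*

The condition $L\ge N$ only ensures that the monetary unit is fine enough. Combining Theorems 3.1 and 4.1 gives the tradeoff stated in the introduction.

**Corollary 4.1.** *There are absolute constants $a,c>0$ such that the following holds for two bidders on $G_N$. If $N\le\varepsilon\le cW$ and $(N\log_2W)^a\le C\le2^{cN}$, then the least loss of an auction for $\mathcal V(\varepsilon)$ that is truthful in expectation and uses at most $C$ bits is*

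$$\Theta(\min\{W,\ \varepsilon N/\log C\}).$$

*A deterministic auction attains this order.*

Truthfulness enters the proof only through the usual monotonicity inequality (Rochet, 1987).

**Lemma 4.1.** *Fix the opponent's valuation in an $\eta$-truthful auction. Let $S$ and $S'$ be the random bundles that a bidder receives with valuations $v$ and $v'$. Then*

$$\mathbb E[(v-v')(S)]\ge\mathbb E[(v-v')(S')]-2\eta.$$

The idea of the proof of Theorem 4.1 is as follows. Each bidder has a graphical valuation plus a small bonus. The two bonuses encode sets $x$ and $y$, and both can be earned only if these sets intersect. Suppose that $g\in x\cap y$. We show that each bidder can then earn her bonus by reporting a graphical valuation whose weights are raised on a small block of items indexed by $g$. The block is hidden among many items that already have the raised weight, so a nearly efficient auction cannot treat it differently from them. By Lemma 4.1, each bidder must also earn her bonus when she is truthful. The outcome therefore reveals whether $x$ and $y$ intersect.

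The main difficulty is that bidder 1's valuation reveals the blocks. The auction could use this information to spoil bidder 2's deviation, for instance by leaving a few items unsold. Two devices prevent this. The code makes bidder 2's bonus insensitive to a few missing items. In addition, bidder 1's bonus is designed so that her own incentive constraint forces the auction to respond to bidder 2's deviation.

### 4.2 Generalization to Arbitrary Value Graphs

The code needs edges. Without them we obtain a smaller exponent.

**Theorem 4.2.** *For a suitable absolute constant $c>0$, both parts of Theorem 4.1 hold for every value graph on $N\ge2$ items, including the graph without edges, with the following changes. In (i), assume also that $(\varepsilon/L)^2N\ge(\log_2N)/c$, and replace the bound by $2^{c(\varepsilon/L)^2N}$. In (ii), assume also that $\delta^2N\ge(\log_2N)/c$, and replace the bound by $2^{c\delta^2N}$.*

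Consider valuations within a factor $1+\delta$ of additive ones. Giving each item to the bidder with the highest value for it alone obtains a $1-O(\delta)$ fraction of the optimal welfare. Yet for every fixed $\delta>0$, an auction that is truthful in expectation needs exponential communication to obtain the fraction $1-c$, where $c$ does not depend on $\delta$.

## 5 Conclusions

Graphical prices, supplemented by value queries, support exact incentives even when the graphical model is wrong. For two bidders the cost is communication exponential in $\varepsilon N/L$. On suitable sparse graphs and in the range of Theorem 4.1, no other format avoids this cost. Three questions remain.

**Simple value graphs:** For trees and for graphs without edges, our bounds leave the exponent between the orders $(\varepsilon/L)^2N$ and $(\varepsilon/L)N$.

**Constants and many bidders:** The constant $c$ in our lower bounds is very small, and we have not tried to optimize it. We also do not know the right dependence of the exponent on $M$.

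**Computation and price paths:** Our bounds count communication only. The offsets are obtained by a probabilistic argument, and computing the lists may take exponential time. Unlike the prices of Candogan et al. (2014), ours are not monotone.

## A Proofs

We use four known results.

- **(F1)** As $f$ ranges over a $d$-dimensional space of real functions on a finite set $\mathcal A$, there are at most $(|\mathcal A|+1)^d$ distinct sets $\{f\ge0\}$ (Sauer, 1972; Dudley, 1978).
- **(F2)** A halfspace that does not contain the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960).
- **(F3)** If $X$ is a function of $N$ independent bits, and changing one bit changes $X$ by at most 1, then $\Pr[X\le\mathbb EX-t]\le e^{-2t^2/N}$ for $t\ge0$ (McDiarmid, 1989).
- **(F4)** A public-coin protocol that decides whether $x,y\subseteq[K]$ intersect, with error at most $1/3$, uses at least $c_0K$ bits, where $c_0>0$ is absolute (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

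### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Let $\mathcal H$ be the family of sets $\{\mu:\sum_mp^m(\mu^m)\ge\theta\}$ with $p^m\in\mathcal P$ and $\theta\in\mathbb R$. By (F1), $|\mathcal H|\le2^{(\ell+1)(MD+1)}$. Draw the nonnegative integers $\kappa(\mu)$ independently, with $\Pr[\kappa(\mu)\ge t]=2^{-t}$. Let $\mathcal A_t=\{\kappa\ge t\}$ and $n_0=(\ell+1)(MD+2)+2$.

A binomial variable $X$ with mean $b$ satisfies $\Pr[X=0]\le e^{-b}$. It also satisfies $\Pr[X\ge2b+n_0]\le\mathbb E[2^X]\,2^{-2b-n_0}\le2^{-n_0}$, because $\mathbb E[2^X]\le e^b$. Hence, for fixed $H\in\mathcal H$ and $t$, each of the following fails with probability at most $2^{-n_0}$:

(a) $|H\cap\mathcal A_t|\le2^{1-t}|H|+n_0$.

(b) If $H\cap\mathcal A_t=\emptyset$, then $|H|<n_02^t$.

The total failure probability over all $H$ and all $t\le\ell$ is at most $1/4$. Also $\Pr[\max\kappa>\ell]\le|\mathcal A|2^{-\ell-1}\le1/2$. Fix $\kappa$ for which none of these failures occurs. Property (b) holds trivially for $t>\ell$.

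Given prices, let $F$ be the maximum in the lemma. An allocation within $j\lambda$ of $F$ with $\kappa(\mu)=t$ lies in $H\cap\mathcal A_t$, where

$$H=\Big\{\mu:\sum_mp^m(\mu^m)\ge F-(j+t)\lambda\Big\}.$$

A member of $H\cap\mathcal A_{t+j+1}$ would score at least $F+\lambda$, so that set is empty. By (b), $|H|<n_02^{t+j+1}$. By (a), $|H\cap\mathcal A_t|\le5n_02^j$. Summing over $t$ gives the lemma with $Q=5(\ell+1)n_0$. ∎

**Proof of Theorem 3.1.** (i) A report and a price differ by at most $4W$, so each tolerance doubles $O(\log(W/\tau_0))$ times. An update leaves $\mathcal K^m$ inside a halfspace that excludes its previous centroid. By (F2), a bidder has $O(D\log(W/\tau_0))$ updates at each tolerance. Every round but the last contains an update, and $W/\tau_0=M\ell W/L$.

(ii) Let $\Psi_e(\mu)=\sum_{m\ne e}v^m(\mu^m)+\lambda\kappa(\mu)$. We claim that if all bidders $m\ne e$ are truthful in the last round, then $\mathcal L_e$ contains every maximizer of $\Psi_e$ on $\mathcal A$.

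Let $F$ be the maximum for market $e$ in Step S2. Each bidder $m\ne e$ named a maximizer of $v^m-p^m$ and passed the test, so $v^m(S)\le p^m(S)+\tau_m$ for all $S$. Hence $\Psi_e(\mu)<F-\tau$ for $\mu\notin\mathcal L_e$. An allocation that attains $F$ is listed, and its bundles passed the test, so it has $\Psi_e\ge F-\tau$. This proves the claim.

Now fix a history and a bidder $m$, and let the others be truthful from then on. By (i) the auction ends. By the claim for market $m$, her payoff under any strategy is

$$\Psi_0(\mu_*)-\max_{\mathcal A}\Psi_m.$$

The second term does not depend on her strategy. If she is truthful, the claim for market $0$ shows that $\mu_*$ maximizes $\Psi_0$ on $\mathcal A$. So truthful bidding is optimal. Her payoff is then nonnegative because $\Psi_0\ge\Psi_m$, and her payment is $\max_{\mathcal A}\Psi_m-\Psi_m(\mu_*)\ge0$. Since $0\le\lambda\kappa\le L$, the welfare of $\mu_*$ is within $L$ of the optimum.

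(iii) Let $q^m$ attain the modeling error $\varepsilon_m$ of $v^m$. Since $\varepsilon_m\le W$, the ball of radius $\tau_0/2$ around $q^m$ lies in $\mathcal K_0$. Its volume is $(\tau_0/(6W))^D\operatorname{vol}\mathcal K_0$. Once $\tau_m\ge\varepsilon_m+\tau_0/2$, no truthful report removes a point of this ball, so $\tau_m$ never doubles again. Thus $\tau_m\le2\varepsilon_m+\tau_0$ throughout, and $2\tau\le4\bar\varepsilon+2\lambda$.

Apply Lemma 3.1 with $j=\lceil4\bar\varepsilon/\lambda\rceil+2$, replacing $p^e$ by zero for market $e\ge1$. Each list has at most $8Q\,2^{4\bar\varepsilon/\lambda}$ members. Together with (i), this gives the bound. ∎

### A.2 Preparations for Section 4

**Proof of Lemma 4.1.** Add the constraint that $v$ gains at most $\eta$ by acting as $v'$ to the constraint that $v'$ gains at most $\eta$ by acting as $v$. The expected payments cancel. ∎

Fix $\beta=10^{-6}$ and $c_1=\beta^3/12$. Both lower bounds follow from one proposition, which is proved in Sections A.3 and A.4.

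**Proposition A.1.** *There is an absolute constant $A$ such that the following holds for all sufficiently large $N$. Let $k\ge3$ be an integer with $h:=10^4k\le c_1N$. Consider the integer valuations bounded by $AN$ that have the form $q+hf$, where $q$ is graphical and monotone, $f$ is monotone with values in $\{0,1\}$, and $f(S)=1$ implies $q(S)\ge N/6$. Let a two-bidder auction for this class be $k$-truthful, with loss at most $c_1N$ and communication $C$.*

*(a) On a suitable graph $G_N$ of bounded degree, which does not depend on $k$, we have $C+2\ge c_02^k$.*

*(b) On every graph, $C+2\ge c_0\lfloor2^{\lfloor2\beta k^2/N\rfloor}/N\rfloor$.*

**Proof of Theorems 4.1 and 4.2.** The hypotheses imply $N\ge1/c$, so $N$ is large when $c$ is small.

For (i), let $\sigma=\lceil L/(c_1N)\rceil\le2L/(c_1N)$ and $k=\lfloor\varepsilon/(10^4\sigma)\rfloor$. For small $c$ we have $k\ge3$, $k=\Omega(\varepsilon N/L)$ and $c\varepsilon\le k\sigma$. Also $h\le\varepsilon/\sigma\le L/\sigma\le c_1N$. Multiply the valuations of the proposition by $\sigma$. They then have modeling error at most $\varepsilon$, and values at most $2AL/c_1\le W$. Measured in units of $\sigma$, the given auction is $k$-truthful and has loss at most $c_1N$.

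For (ii), let $k=\lfloor c_1\delta N/10^4\rfloor=\Omega(\delta N)$. Then $h\le\delta N/6$, so the valuations of the proposition are $\delta$-close to graphical. Their values are at most $AN\le W$, and the loss on them is at most $2cAN\le c_1N$.

In both cases, parts (a) and (b) of the proposition give the two theorems once $c$ is small enough. The extra hypothesis of Theorem 4.2 absorbs the division by $N$. ∎

**Proof of Corollary 4.1.** For the upper bound, put $L=16\varepsilon N/\log_2C$. If $L\le W$, the auction of Theorem 3.1 uses at most $\operatorname{poly}(N,\log W)\sqrt C\le C$ bits when $a$ is large. Otherwise sell nothing, and lose at most $2W$.

For the lower bound, let $c'$ be the constant of Theorem 4.1, and take $c=c'/2$. The value $L=\min\{c'W,\ c'\varepsilon N/(2\log_2C)\}$ satisfies the hypotheses of part (i). An auction with loss at most $L$ would therefore need at least $C^2$ bits. ∎

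We will repeatedly use the following facts about random blocks.

**Lemma A.1.** *Let $B$ be a uniformly random $j$-subset of a finite set $R$, and let $0\le\theta\le1$.*

*(a) If $Y\subseteq R$ is independent of $B$, then $\Pr\big[|Y|\le\theta|R|\text{ and }|B\cap Y|\ge j/2\big]\le(2\sqrt\theta)^j$.*

*(b) Let $Z$ be independent of $B$ and contain each element of $R$ independently with probability $\beta$. Let $Z^+=Z\cup B$. Suppose that $Y$ is determined by $Z^+$ and by randomness independent of $(Z,B)$. Then $\mathbb E\big[|B\cap Y|\cdot\mathbf 1\{|Y\cap Z^+|\le\theta|Z^+|\}\big]\le\theta j$.*

*Proof.* For (a), condition on $Y$ and order $B$ randomly. Any given $\lceil j/2\rceil$ positions all fall in $Y$ with probability at most $\theta^{j/2}$, and there are at most $2^j$ choices of positions. For (b), the law of $(Z,B)$ is invariant under permutations of $R$. So, given $Z^+$ and the other randomness, $B$ is a uniform $j$-subset of $Z^+$. ∎

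### A.3 Proof of Proposition A.1(a)

Fix an integer $r$ with $\sqrt{5\ln(r+1)/(2r)}\le\beta^3/2$. Let $\Gamma=5600r^2$ and $\rho=1/\Gamma$. Discard fewer than $2r$ items, which will have no value, so that $2r$ divides $N$. The new $N$ is at least half the old one. Thus $h$ and the loss are each at most $\beta^3N/6$, and it suffices that $f(S)=1$ imply $q(S)\ge N/3$.

Split the items into sets $R_1,R_2$ of size $n=N/2$. Let $Z_1\subseteq R_1$ and $Z_2\subseteq R_2$ contain each item independently with probability $\beta$. Put $u=Z_1\cup(R_2\setminus Z_2)$.

**Lemma A.2 (The code).** *There are five partitions of $\mathcal N$ into cells $V$ of size $r$, integers $s_V\in[0,r]$, and a family $\mathcal C$ of bundles, all nonrandom, such that $\Phi(S)=\sum_V(|S\cap V|-s_V)^2$ has the following properties.*

*(a) $\mathbb E\min\{|S\triangle u|:\Phi(S)=0\}\le\beta^3N/2$.*

*(b) If $\Phi(S)\le\rho N$, then $|S\triangle z|\le2\rho N$ for some $z\in\mathcal C$.*

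*(c) $|z\setminus z'|>6\rho N$ for distinct $z,z'\in\mathcal C$.*

*Proof.* Choose the partitions independently and uniformly. Fix a set $Y$ of size $j$, where $1\le j\le14\rho N=N/(400r^2)$. Reveal the cells of its items one at a time, in $5j$ steps. At each step, the conditional probability of repeating a cell is at most $jr/N$. So $Y$ meets fewer than $3j$ cells with probability at most $2^{5j}(jr/N)^{2j}$. The sum over all such $Y$ is at most

$$\sum_j(32er^2j/N)^j\le\sum_{j\ge1}4^{-j}<1.$$

Fix partitions for which every such $Y$ meets at least $3|Y|$ cells. There are $5|Y|$ incidences, so at least $|Y|$ cells meet $Y$ in exactly one item.

Let $(s_V)$ be the most likely value of $(|u\cap V|)_V$. Then $\Pr[\Phi(u)=0]\ge(r+1)^{-5N/r}$. Applying (F3) to the minimum in (a), with $t$ equal to its mean, proves (a).

Suppose that $\Phi(S),\Phi(S')\le\rho N$ and $|S\triangle S'|\le14\rho N$. A cell that meets $S\triangle S'$ in exactly one item contributes at least 1 to $\Phi(S)+\Phi(S')$. Hence $|S\triangle S'|\le2\rho N$. Let $\mathcal C$ be a maximal subset of $\{\Phi\le\rho N\}$ with pairwise distances above $14\rho N$. Then (b) holds.

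Finally, each $z\in\mathcal C$ has size within $\rho N$ of the sum of $s_V$ over the first partition. So $|z\setminus z'|=(|z\triangle z'|+|z|-|z'|)/2>6\rho N$. ∎

Let $G_N$ join two items when they share a cell. Its degrees are below $5r$.

We write $S$ for bidder 1's bundle and $T$ for bidder 2's. Bidder 1 *reads* $z\in\mathcal C$ if $|z\setminus S|\le3\rho N$. Bidder 2 *reads* $z$ if $|(\mathcal N\setminus z)\setminus T|\le3\rho N$. We have

$$S\cap T=\emptyset,\quad\text{bidder 1 reads }z,\quad\text{bidder 2 reads }z'\quad\Longrightarrow\quad z=z'. \tag{1}$$

Indeed, each item of $z\setminus z'$ is missing from $S$ or from $T$, so $|z\setminus z'|\le6\rho N$.

**Graphical parts.** Define item weights as follows.

| | $R_1\setminus Z_1$ | $Z_1$ | $R_2\setminus Z_2$ | $Z_2$ |
|---|---|---|---|---|
| $a_i$ | 0 | 2 | 1 | 101 |
| $b_i$ | 1 | 1 | 0 | 102 |

Let

$$q^1[Z_1,Z_2](S)=\sum_{i\in S}(a_i+10r\Gamma)+\Gamma\big(\Phi(\emptyset)-\Phi(S)\big),\qquad q^2[Z_2](T)=\sum_{i\in T}(b_i+10r\Gamma).$$

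Both functions are graphical on $G_N$. Adding an item changes $\Phi$ by less than $10r$. So all marginal values are at least 1 and at most an absolute constant.

The set $u$ consists of the items with $a_i>b_i$, and $|a_i-b_i|=1$ for every item. Therefore $q^1(S)+q^2(T)$ equals a quantity independent of the allocation, minus

$$\Delta(S,T)=|S\triangle u|+\Gamma\Phi(S)+\sum_{i\notin S\cup T}(b_i+10r\Gamma).$$

**Bonuses.** Let $K=2^k$. Draw uniform $k$-subsets $B_1,\dots,B_K$ of $R_1$ and $I_1,\dots,I_K$ of $R_2$, independently of each other and of $Z_1,Z_2$. Define

$$\operatorname{won}(z)=\{j:|z\cap B_j|>k/2\},\qquad\operatorname{lost}(S)=\{j:|S\cap I_j|<k/2\}.$$

Given $x,y\subseteq[K]$, define two indicator functions.

- $f^1(S)=1$ if $|S|\ge N/3$ and bidder 1 reads some $z$ such that $\operatorname{won}(z)$ meets $x$ and $\operatorname{won}(z)=\{j\}$ for every $j\in\operatorname{lost}(S)$.
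- $f^2(T)=1$ if $|T|\ge N/3$ and bidder 2 reads some $z$ with $\operatorname{won}(z)\subseteq y$.

Both are monotone, since $\operatorname{lost}(S)$ shrinks as $S$ grows. The function $f^2$ depends only on the blocks $B_j$ with $j\notin y$. Set

$$v^1=q^1[Z_1,Z_2]+hf^1,\qquad v^2=q^2[Z_2]+hf^2.$$

Two players holding $x$ and $y$ can draw all the random sets with public coins and run the auction on $(v^1,v^2)$. With two more bits, they accept if $f^1(S)=f^2(T)=1$. By (1), they never accept when $x\cap y=\emptyset$. By (F4), it remains to show that they accept with probability at least $2/3$ when there is some $g\in x\cap y$.

**Four profiles.** Put $Z_1^+=Z_1\cup B_g$ and $Z_2^+=Z_2\cup I_g$. We consider the following profiles.

| Profile | Bidder 1 | Bidder 2 |
|---|---|---|
| 0 | $v^1$ | $v^2$ |
| 1 | $q^1[Z_1^+,Z_2]$ | $v^2$ |
| 2 | $q^1[Z_1^+,Z_2^+]$ | $q^2[Z_2^+]$ |
| 3 | $v^1$ | $q^2[Z_2^+]$ |

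We write $\mathbb E_i$ and $\Pr_i$ for expectation and probability at profile $i$, taken over the random sets and the auction's coins. The function $\Delta$ always refers to $Z_1,Z_2$.

In every profile, each valuation exceeds $q^1[Z_1,Z_2]$ or $q^2[Z_2]$, respectively, by a function with values in $[0,h]$. The loss guarantee and Lemma A.2(a) give

$$\mathbb E_i\Delta\le\beta^3N/2+\beta^3N/6+2h\le\beta^3N.$$

Call an outcome *good* if $\Delta\le\beta^2N$ and both $|Z_1|$ and $|Z_2|$ lie in $[\beta n/2,2\beta n]$. By Markov's inequality and the law of large numbers, at each profile the outcome is good with probability at least $1-2\beta$.

At a good outcome, $\Phi(S)\le\rho N$ and at most $\rho N$ items are unsold. By Lemma A.2(b), both bidders read a common codeword $z$ with $|z\triangle S|\le2\rho N$. By (1), neither reads any other codeword. (When there is no common codeword, set $z=\emptyset$, so that $z$ is always a function of the allocation.) Moreover $|S\triangle u|\le\beta^2N$, $|z\triangle u|\le2\beta^2N$, and $|S|,|T|\ge N/3$. Since $k\le\beta^2N$ and $|Z_1^+|,|Z_2^+|\ge\beta N/4$, a good outcome satisfies

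$$|z\cap R_1|\le3\beta n,\qquad|R_2\setminus S|\le3\beta n, \tag{2}$$

$$|Z_1^+\setminus z|\le12\beta|Z_1^+|,\qquad|Z_2^+\cap S|\le12\beta|Z_2^+|. \tag{3}$$

We also note that $K(2\sqrt{3\beta})^k\le\beta$, because $k\ge3$.

**Step 1: bidder 1 earns her bonus at profile 0.** Since $g\in y$, profile 1 depends on $(Z_1,B_g)$ only through $Z_1^+$. By (3), Lemma A.1(b) and Markov's inequality,

$$\Pr\nolimits_1[\text{good and }g\notin\operatorname{won}(z)]\le24\beta.$$

Profile 1 is independent of all the blocks $I_j$. By (2) and Lemma A.1(a), $\Pr_1[\text{good and }\operatorname{lost}(S)\ne\emptyset]\le\beta$. Hence $\mathbb E_1f^1\ge1-27\beta$.

Now compare profiles 0 and 1. The difference of bidder 1's valuations is $hf^1(S)-2|S\cap(B_g\setminus Z_1)|$. Apply Lemma 4.1 for each realization of the random sets, and average:

$$\mathbb E_0f^1\ge\mathbb E_1f^1-4k/h\ge0.99.$$

**Step 2: the outcome at profile 2.** This profile depends only on $Z_1^+$ and $Z_2^+$. As in Step 1, $\Pr_2[\text{good and }g\notin\operatorname{won}(z)]\le24\beta$. The blocks with index $j\ne g$ are independent of the profile. By (2) and Lemma A.1(a), the probability of a good outcome with some $j\ne g$ in $\operatorname{won}(z)\cup\operatorname{lost}(S)$ is at most $2\beta$. In the remaining good outcomes, $\operatorname{won}(z)=\{g\}$ and $\operatorname{lost}(S)\subseteq\{g\}$, so $f^1=1$. Applying (3) and Lemma A.1(b) to $I_g$ as well, we obtain

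$$\mathbb E_2f^1\ge1-28\beta,\qquad\mathbb E_2|S\cap I_g|\le14\beta k. \tag{4}$$

**Step 3: the outcome at profile 3.** Profiles 2 and 3 differ only in bidder 1's valuation. The difference is

$$d(S)=hf^1(S)-2|S\cap(B_g\setminus Z_1)|-100|S\cap(I_g\setminus Z_2)|.$$

By (4), $\mathbb E_2d\ge h-28\beta h-2k-1400\beta k\ge h-3k$. Lemma 4.1 gives $\mathbb E_3d\ge h-5k$, and therefore

$$h\Pr\nolimits_3[f^1=0]+100\,\mathbb E_3|S\cap(I_g\setminus Z_2)|\le5k.$$

So $\Pr_3[f^1=0]\le0.0005$. Since $\mathbb E|I_g\cap Z_2|=\beta k$, we also have $\mathbb E_3|S\cap I_g|\le(0.05+\beta)k$. Thus $\Pr_3[g\notin\operatorname{lost}(S)]\le0.1+2\beta$.

Suppose that the outcome is good, $f^1=1$ and $g\in\operatorname{lost}(S)$. The definition of $f^1$ then forces $\operatorname{won}(z)=\{g\}$ for the common codeword $z$. As $g\in y$, this gives $f^2=1$. Hence $\mathbb E_3f^2\ge0.89$.

**Step 4: bidder 2 earns her bonus at profile 0.** Profiles 0 and 3 differ only in bidder 2's valuation. The difference is $hf^2(T)-102|T\cap(I_g\setminus Z_2)|$. By Lemma 4.1,

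$$\mathbb E_0f^2\ge\mathbb E_3f^2-104k/h\ge0.87.$$

By Steps 1 and 4, the players accept with probability at least $0.86$. ∎

### A.4 Proof of Proposition A.1(b)

All graphical parts in this proof are additive, so the value graph plays no role. Let

$$s=\lfloor N/(4k)\rfloor,\qquad t=\lfloor\beta k/(2s)\rfloor\ge\lfloor2\beta k^2/N\rfloor,\qquad K=\lfloor2^t/N\rfloor.$$

We may assume $K\ge1$, so that $t\ge3$. Note that $ks\ge N/5$.

**Additive parts.** Take $2k$ disjoint groups $V_{i,0},V_{i,1}$, $i\in[k]$, of $s$ items each. For an *address* $w\in\{0,1\}^k$, let $A_w=\bigcup_iV_{i,w_i}$. Let $R$ be the set of the other $n\ge N/2$ items. Draw a uniform address $u$, and let $Z\subseteq R$ contain each item independently with probability $\beta$.

- $q^1[Z]$ has weight 3 on $Z$, weight 1 on $R\setminus Z$, and weight 2 elsewhere.
- $q^2[u]$ has weight 2 on $R$, weight 1 on $A_u$, and weight 3 elsewhere.

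An item is *misplaced* if it is not given to the bidder with the higher of these two weights. Each misplaced item costs at least 1.

**Bonuses.** Draw independent uniform $t$-subsets $J_1,\dots,J_K$ of $[k]$. An address $w$ has *label* $j$ if $j$ is the only index for which $w$ differs from $u$ on more than half of $J_j$. It is *near* if its Hamming distance from $u$ is at most $2\beta k$. For each address, draw two independent uniform $k$-subsets $B_w^0,B_w^1$ of $R$.

Given $x\subseteq[K]$, let $B_w=B_w^1$ if $w$ has a label in $x$, and $B_w=B_w^0$ otherwise. Let $B'_w$ be the other block of the pair. Given $y\subseteq[K]$, the *protected* blocks are $B_w^0$ for every near $w$, and $B_w^1$ for every near $w$ that has no label in $y$. Define:

- $f^1(S)=1$ if some $w$ satisfies $|A_w\setminus S|\le\beta ks$ and $|S\cap B_w|>k/2$.
- $f^2(T)=1$ if $|T|\ge N/6$ and $T$ contains at least half of every protected block.

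Both functions are monotone and vanish on bundles with fewer than $N/6$ items. The players run the auction on $v^1=q^1[Z]+hf^1$ and $v^2=q^2[u]+hf^2$, and accept if $f^1=f^2=1$.

In each profile used below, the valuations differ from $q^1[Z]$ and $q^2[u]$ by functions whose ranges have length at most $h$. So the expected number of misplaced items is at most $c_1N+2h\le\beta^3N$. Call an outcome *good* if at most $\beta^2N$ items are misplaced and $\beta n/2\le|Z|\le2\beta n$. This has probability at least $1-2\beta$. It implies $|R\setminus T|\le3\beta n$, and hence $|T|\ge N/6$. Note also that $\beta^2N\le\beta ks/2$.

**Disjoint inputs.** Suppose that the outcome is good and that $f^1=1$ through the address $w$. Then $|A_w\setminus A_u|\le\beta ks+\beta^2N\le2\beta ks$, so $w$ is near. As $x\cap y=\emptyset$, the block $B_w$ is protected, and so $f^2=0$. The players accept with probability at most $2\beta$.

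**Intersecting inputs: bidder 1.** Let $g\in x\cap y$, and obtain $u'$ from $u$ by flipping the coordinates in $J_g$. By Lemma A.1(a), $u'$ has label $g$ except with probability $K(2\sqrt\beta)^t\le\beta$. When it does, $B_{u'}=B_{u'}^1$, and $v^2$ does not depend on this block.

Consider the profile $(q^1[Z^+],v^2)$, where $Z^+=Z\cup B_{u'}^1$. At a good outcome,

$$|A_{u'}\setminus S|\le ts+\beta^2N\le\beta ks,\qquad|Z^+\setminus S|\le12\beta|Z^+|.$$

Apply Lemma A.1(b) conditionally on any $(u,J_1,\dots,J_K)$ for which $u'$ has label $g$, and then Markov's inequality. We obtain $f^1=1$ with probability at least $1-27\beta$. By Lemma 4.1, at the true profile $\mathbb Ef^1\ge1-27\beta-4k/h\ge0.99$.

**Intersecting inputs: bidder 2.** Consider the profile $(v^1,q^2[u'])$. The array $(B_w,B'_w)_w$ is obtained from independent uniform blocks by swaps determined by $(u,J_1,\dots,J_K)$. Also $u$ is uniform. Hence $Z$, $(B_w)$, $(B'_w)$, $u'$ and $(J_j)$ are mutually independent. The outcome depends only on $Z$, $(B_w)$, $u'$ and the coins.

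Call a block *missed* if $T$ contains less than half of it. We exclude three events, each of probability at most $\beta$.

1. *The outcome is good and some $B'_w$ is missed.* By Lemma A.1(a), this has probability at most $2^k(2\sqrt{3\beta})^k\le\beta$.

2. *The outcome is good and $B_w$ is missed for at least $N$ addresses.* Take a union bound over the at most $2^N$ possible sets $R\setminus T$ of size at most $3\beta n$, and over the choices of $N$ addresses. The probability is at most $2^N\big(2^k(2\sqrt{3\beta})^k\big)^N\le(2\beta)^N\le\beta$.

3. *Fewer than $N$ of the blocks $B_w$ are missed, and one of them has an address $w$ within distance $3\beta k$ of $u'$ that does not have label $g$.* These addresses are determined by $Z$, $(B_w)$, $u'$ and the coins. Such a $w$ lacks label $g$ only if it differs from $u'$ on at least half of $J_g$, or differs from $u$ on more than half of some $J_j$ with $j\ne g$. In the second case we also condition on $J_g$. This determines $u$, which is within distance $4\beta k$ of $w$. By Lemma A.1(a), the probability is at most $NK(2\sqrt{4\beta})^t\le(8\sqrt\beta)^t\le\beta$.

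Every near address is within distance $3\beta k$ of $u'$. So, at a good outcome outside these three events, a missed block with a near address $w$ must be $B_w$, and $w$ must have label $g$. Since $g\in x$, this block is $B_w^1$. Since $g\in y$, it is not protected. Thus $f^2=1$ with probability at least $1-5\beta$.

The range of $q^2[u]-q^2[u']$ has length $4ts\le k$. By Lemma 4.1, at the true profile $\mathbb Ef^2\ge1-5\beta-3k/h\ge0.99$.

The players therefore accept intersecting inputs with probability at least $0.98$, and (F4) gives $C+2\ge c_0K$. ∎
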